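\documentclass{article}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\HH}{\mathbb H}
\newcommand{\Q}{\mathcal Q}
\newcommand{\eps}{\varepsilon}
\newcommand{\pf}{\noindent{\em Proof}. }
\newcommand{\done}{\hfill$\Box$\medskip}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\begin{document}

\begin{center}
{\Large\bf The Sharp Depth Exponent for Approximating\\
Analytic Multi-Well Potentials by Canonical Polynomials}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
A canonical polynomial of depth $k$ is a composition of $k$ real quadratics. We prove that if a real-analytic function on a compact interval is a uniform limit of such polynomials, then its distance from those of depth $k$ is $O((\log k)^{14}/k)$, whatever its number of wells. The power of $k$ is sharp. A polynomial of degree $m$ that takes some value at $m$ distinct interior points is either canonical or at distance at least $c/(k\log^3k)$. In particular, depth $\eps^{-1+o(1)}$ is necessary and sufficient for accuracy $\eps$ for each Chebyshev polynomial whose degree is not a power of two, and for the sextic triple-well potential when its outer wells are at least as deep as its central well.
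\end{abstract}

{\bf Key Words:} Canonical polynomials; multi-well potentials; approximation by compositions; Loewner equation; quadratic differentials.

\section{Primal Problem and Motivation}
We study the best approximation problem
\[
(\mathcal P_k)\qquad E_k(f)=\inf\Big\{\max_{x\in I}|f(x)-V(x)|\ \Big|\ V\in\Q_k\Big\},
\]
where $I=[a,b]$, the potential $f$ is nonconstant and real-analytic in a neighborhood of $I$, and $\Q_k$ consists of the compositions of $k$ real polynomials of degree at most two. We call these {\em canonical polynomials of depth $k$}. Requiring positive leading coefficients costs at most one layer: each sign can be passed to the next layer, and a nearly affine layer can be appended.

Such nested potentials were proposed in \cite{gao00,gao06} as models of high-order phase transitions. Their attraction is that the sequential canonical dual transformation, which introduces one dual variable per layer, leads to all critical points of the loaded energy. T.~K.~Gao \cite{tkgao} carried this out for three general layers and suggested that the additional coefficients allow more complicated phenomena to be modeled. This raises a quantitative question. Given a multi-well energy, how many layers does it take to reproduce it to accuracy $\eps$? Since the degree is $2^k$ and the target is analytic, one might hope for $O(\log(1/\eps))$ layers.

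We prove the following.
\begin{itemize}
\item If $E_k(f)\to0$, then $E_k(f)\le C(\log k)^{14}/k$ (Theorem \ref{upper}). Thus convergence is never arbitrarily slow.
\item If $f$ is a polynomial of degree $m$ that takes some value at $m$ distinct interior points of $I$, and $f$ is not canonical, then $E_k(f)\ge c/(k\log^3k)$ (Theorem \ref{lower}).
\end{itemize}
The constants depend on $f$ and $I$. For the polynomials in the second statement, a finite test on the extreme values decides whether $E_k(f)\to0$ (Theorem \ref{class}).

Networks of bounded width with square activation are universal \cite{kl}, and iterations that reuse the input can converge exponentially \cite{yeon}. In $(\mathcal P_k)$ only one number passes from layer to layer, and we know of no earlier rate for this problem. Several of our tools have a long history. Univalence of the inverse branches is the Epstein property of one-dimensional dynamics \cite{dmvs}, and semigroups of real maps with univalent extensions were studied by Loewner \cite{loewner}. Koebe's osculation method approximates conformal maps by square roots with error $O(1/k)$ \cite{henrici}, but it inserts arbitrary disc automorphisms between them. In our setting M\"obius maps must themselves be paid for. The main step is to replace a given conformal map by a nearby one whose Loewner driving function has polylogarithmic total variation. For this we use Schiffer's variational method \cite{ss,duren}, Teichm\"uller's lemma \cite{strebel}, and the Schwarz--Christoffel description of driving functions (compare \cite{tsai}).

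Section 2 derives two necessary conditions for convergence. Section 3 treats monotone maps, and Section 4 treats several wells. Section 5 contains the lower bound and the classification. Examples and conclusions follow in Sections 6 and 7.

\section{Canonical Polynomials and Their Inverse Branches}
Let $\HH$ be the upper half-plane and $\ell(s)=1/(1+e^{-s})$. For an open interval $J$, put $\C_J=(\C\setminus\R)\cup J$. A map is {\em symmetric} if it commutes with conjugation. Symmetric univalent maps send nonreal points to nonreal points.

We write $d_\Omega$ for the hyperbolic distance of curvature $-1/4$ in a simply connected domain $\Omega$. For an interval $K$ with interior $J\ne\R$, we write $d_K=d_{\C_J}$. Thus
\[
d_{(0,\infty)}(X,Y)=|\log(X/Y)|,\qquad d_{(0,1)}(\ell(r),\ell(s))=|r-s|.
\]
By Koebe's theorem, the density of $d_\Omega$ at $z$ is at least $1/{\rm dist}(z,\partial\Omega)$. By Schwarz's lemma, if $D\subset\Omega$ contains the $d_\Omega$-ball of radius $\Lambda\ge1$ about $z$, then the densities of $d_D$ and $d_\Omega$ at $z$ have ratio $1+O(e^{-\Lambda/2})$.

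After absorbing affine layers, a nonaffine canonical polynomial has the form $V=q_k\circ\dots\circ q_1$ with all $q_j$ of degree two. Put $Y_j=q_j\circ\dots\circ q_1$ and $Y_0={\rm id}$. All critical values of $Y_j$ are real.

\begin{lem}\label{lap}
For each compact interval $I_0$ there are intervals $I_0\supset I_1\supset\dots\supset I_k$ such that $Y_j$ is injective on $I_j$ and $Y_j(I_j)=Y_j(I_0)$. If $I_j\ne I_{j-1}$, then a point cuts $I_{j-1}$ into $I_j$ and a second part, and a decreasing homeomorphism that fixes this point and preserves $V$ maps the second part into $I_j$.

The inverse of $V|_{I_k}$ extends univalently to $\C_J$, where $J$ is the interior of $V(I_0)$. Two such branches have disjoint images if their intervals have disjoint interiors and $V$ is not injective on the convex hull of these intervals.
\end{lem}
\pf If the vertex of $q_j$ is interior to $Y_{j-1}(I_{j-1})$, cut there, keep the part with the longer image, and reflect the other part into it. Otherwise put $I_j=I_{j-1}$. The inverse of $V|_{I_k}$ is a composition of square-root branches, so it extends as claimed.

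For two branches, let $Y_j$ be the first partial composition that is not injective on the convex hull. Then $Y_{j-1}$ sends the two intervals to opposite sides of the vertex of $q_j$. It therefore sends the images of the two branches to opposite sides of the vertical line through that vertex. \done

Let $a=c_0<c_1<\dots<c_m=b$ be the endpoints and the interior local extrema of $f$. Put $v_i=f(c_i)$, and let $J_i$ be the open interval between $v_{i-1}$ and $v_i$.

The sequence $(v_0,\dots,v_m)$ is called {\em foldable} if $m=1$, or if, possibly after reversing it, there is $1\le j\le m/2$ such that
\begin{itemize}
\item $v_{j-i}=v_{j+i}$ for $0<i<j$;
\item $v_0$ lies between $v_{2j-1}$ and $v_{2j}$, with $v_0=v_{2j}$ allowed;
\item $(v_j,\dots,v_m)$ is foldable.
\end{itemize}
This is the rule for folding a paper strip through all its layers \cite{arkin}.

\begin{lem}\label{nec}
If $E_k(f)\to0$, then the following hold.
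\begin{itemize}
\item[{\rm(U)}] The inverse of $f$ on $(c_{i-1},c_i)$ extends to a univalent function $g_i$ on $\C_{J_i}$, and the $g_i$ have pairwise disjoint images.
\item[{\rm(F)}] The sequence $(v_0,\dots,v_m)$ is foldable.
\end{itemize}
\end{lem}
\pf Let canonical polynomials $V_n$ converge uniformly to $f$. Lemma \ref{lap} with $I_0=[c_{i-1},c_i]$ gives inverse branches of $V_n$ that converge on $J_i$ to the inverse of $f$. They omit $\R\setminus I$, so they converge locally uniformly on $\C_{J_i}$ by the theorems of Montel and Vitali. Their images are disjoint for large $n$. Hurwitz's theorem gives (U).

For (F), assume $m\ge2$, apply Lemma \ref{lap} with $I_0=I$, and fix a small $\delta>0$. We claim that for large $n$ no $I_j$ has its left endpoint $\alpha$ in $[a+\delta,c_1-\delta]$. Indeed, the retraction $(Y_j|_{I_j})^{-1}\circ Y_j$ preserves $V_n$ and maps $[a,\alpha]$ onto some $[\alpha,\alpha']$. So $V_n$ has the same range on these two intervals. If $\alpha'\le c_1$, the second range stays away from $f(a)$, which is impossible. If $\alpha'>c_1$, it comes close to $f(c_1)$, which is also impossible. The same argument applies at the right end.

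Let $\delta\to0$ slowly as $n\to\infty$, and take the first $I_j$ that does not contain $[a+\delta,b-\delta]$. It exists because $V_n$ is injective on the last interval. By symmetry and passage to a subsequence, the part just removed is on the left and converges to $[a,c_*]$ with $c_*\ge c_1$. The graphs of the reflections subconverge to a monotone curve along which $f(x)=f(x')$. This curve has no horizontal or vertical segment, since $f$ is constant on no interval. It is therefore the graph of a decreasing homeomorphism of $[a,c_*]$ into $[c_*,b]$ that fixes $c_*$ and preserves $f$.

Hence $c_*$ is a local extremum, and the first two conditions for foldability hold. The third follows by induction, applied to $f|_{[c_*,b]}$. \done

\section{Monotone Potentials}
The construction for several wells will produce monotone maps that act on very different scales. We therefore need an estimate that is uniform in the map. All constants in this section are absolute.

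\begin{thm}\label{mono}
Let $\phi:K\to K'$ be a homeomorphism of compact intervals. Suppose that $\phi^{-1}$ extends univalently to $\C_A$, where $A\ne\R$ is an open interval containing $K'$. Let $0<\eps<1/3$, and let $R$ be at least as large as $\log(1/\eps)$ and the $d_A$-length of $K'$. Then there is $V\in\Q_k$ with $k\le CR^{14}/\eps$ that maps $K$ homeomorphically onto $K'$ and satisfies
\[
d_K\big(V^{-1}(y),\phi^{-1}(y)\big)\le\eps\qquad\text{for all interior points $y$ of $K'$.}
\]
\end{thm}
The proof occupies the rest of this section.

\subsection{Reduction to an extremal map}
By affine changes, assume that $K=K'=[0,1]$ and that $\phi$ is increasing. Use the coordinate $X=(1-x)/x$ on both sides. The complement of $\C_A$ in the sphere becomes a segment
\[
\Sigma=[-e^{\theta_+},-e^{\theta_-}],\qquad \theta_-\le0\le\theta_+,\qquad \theta_+-\theta_-=d_A(0,1)\le R.
\]
Let $\mathcal F$ be the class of symmetric injective meromorphic functions on $\hat\C\setminus\Sigma$ that fix $0$ and $\infty$ and are positive on $(0,\infty)$. Then $\phi^{-1}$ becomes a function $G_\phi\in\mathcal F$ that omits $-1$.

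For $G\in\mathcal F$, the function $\log(G(X)/X)$ is holomorphic off $\Sigma$. Its imaginary part is bounded, with boundary values in $[-\pi,0]$ on the upper side of $\Sigma$. Hence
\begin{equation}\label{rep}
u_G(s):=\log G(e^s)-s=\log\kappa_G+\int_{\theta_-}^{\theta_+}\omega(\vartheta)\,\ell(\vartheta-s)\,d\vartheta,\qquad 0\le\omega\le1,
\end{equation}
where $G(X)\sim\kappa_GX$ at infinity. It follows that $G(X)/X\ge\kappa_G$ on $(-e^{\theta_-},0)$ and $G(X)/X\le\kappa_G$ on $(-\infty,-e^{\theta_+})$. Since $G_\phi$ omits $-1$, we obtain $|\log\kappa_{G_\phi}|\le R$.

Put $n=\lceil C_1R\rceil$. Take as nodes the points $e^s$ with $s\in n^{-1}\mathbb Z\cap[\theta_--n,\theta_++n]$. Their number is $N=O(R^2)$, and $1$ is one of them. Suppose that $G\in\mathcal F$ agrees with $G_\phi$ at the nodes, and put $u=u_G-u_{G_\phi}$. By (\ref{rep}), $u'$ is bounded on $|{\rm Im}\,s|\le2$.

For real $s$ in the range of the nodes, $u$ is bounded on the disc of radius $2$ about $s$ and has at least $n-1$ zeros within distance $1$ of $s$. Dividing by Blaschke factors gives $|u(s)|\le C2^{-n}$. Outside this range, (\ref{rep}) shows that $u$ varies by $O(e^{-n})$. So a suitable $C_1$ ensures $\sup_\R|u|\le\eps/4$.

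Fix $x_*>0$ that is not a node. On the compact class $\{G\in\mathcal F:G(1)=G_\phi(1)\}$, maximize
\begin{equation}\label{fun}
G(x_*)-H\sum_{\text{nodes }x}\big(G(x)-G_\phi(x)\big)^2 .
\end{equation}
As $H\to\infty$, the maximizers accumulate only at functions that agree with $G_\phi$ at the nodes. Fix a large $H$ and a maximizer $G$ with
\begin{equation}\label{close}
\sup_\R|u_G-u_{G_\phi}|\le\eps/3 .
\end{equation}

\begin{lem}\label{schiffer}
There are nonzero real rational functions $Q,\tilde Q$ of degree $O(N)$, with only simple real poles and of size $O(|\zeta|^{-3})$ at infinity, such that $Q(G)\,G'^2=\tilde Q$ on $\HH$.
\end{lem}
\pf Let $\mu$ be bounded and measurable with compact support in $\HH$. Define $\nu$ by $(\nu\circ G)\overline{G'}/G'=\mu$, with $\nu=0$ off $G(\HH)$, and extend both symmetrically. Let $\Psi_t$ and $\Phi_t$ be the symmetric quasiconformal maps with Beltrami coefficients $t\mu$ and $t\nu$ that fix $\infty$ and the endpoints $p,p'$ of $\Sigma$. They are conformal near $\R$ and depend analytically on $t$. For real $x$ one has \cite{ahlfors}
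\[
\partial_t\Psi_t(x)|_{t=0}=-\frac2\pi\,{\rm Re}\iint_\HH\mu(\zeta)\,{\sf k}(x,\zeta),\qquad
{\sf k}(x,\zeta)=\frac{(x-p)(x-p')}{(\zeta-p)(\zeta-p')(\zeta-x)},
\]
and the same formula holds for $\Phi_t$ and $\nu$.

The map $\Phi_t\circ G\circ\Psi_t^{-1}$ is conformal off $\Sigma$. After a real affine normalization it competes in (\ref{fun}). The resulting value of (\ref{fun}) is a smooth function of its values at the points $x_j$ consisting of $0$, $x_*$ and the nodes. Let $\alpha_j$ be the partial derivatives at $t=0$; the one belonging to $x_*$ equals $1$. Put
\[
Q=\sum_j\alpha_j\,{\sf k}(G(x_j),\cdot),\qquad \tilde Q=\sum_j\alpha_jG'(x_j)\,{\sf k}(x_j,\cdot).
\]
These have poles at $G(x_*)$ and $x_*$, respectively, so they are nonzero. Stationarity and a change of variables give ${\rm Re}\iint_\HH\mu\,(Q(G)G'^2-\tilde Q)=0$. Since $\mu$ is arbitrary, the identity follows. \done

\subsection{A driving function of small variation}
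In the flat metric $|\tilde Q|^{1/2}|dX|$, the segment $\Sigma$ consists of $O(N)$ horizontal and vertical segments. At a real point where $\tilde Q$ has order $j\ge-1$, the upper half-plane consists locally of $j+2$ right angles. Take the neighborhood of $\Sigma$ of small width $\delta$ for the maximum norm in flat coordinates. Its boundary in $\HH$ is a crosscut made of $O(N)$ horizontal and vertical segments. They meet at right angles and avoid the zeros and poles of $\tilde Q$.

Let $\gamma$ be the image of this crosscut under $G$. By Lemma \ref{schiffer}, $\gamma$ consists of $O(N)$ analytic arcs, on each of which $Q\,d\zeta^2$ is real and nonzero.

\begin{lem}\label{curv}
The total curvature of $\gamma$, including its corners, is $O(N^3)$, uniformly in small $\delta$.
\end{lem}
\pf Consider one arc $\gamma_0$, and change the sign of $Q$ if necessary so that $Q\,d\zeta^2>0$ on it.

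We first show that $\gamma_0$ meets at most once any straight segment in $\HH$ on which $Q\,d\zeta^2$ is nowhere real. Otherwise a subarc and a subsegment form a Jordan curve in $\HH$ with two corners. Follow $\arg(Q\,d\zeta^2)$ counterclockwise around it, counting twice the exterior angle at each corner. Since $Q$ has no poles in $\HH$, the argument principle gives a total change of at least $4\pi$. On the other hand, the argument is constant, say $0$, on the subarc. The first corner moves it into $(-2\pi,2\pi)$. Along the segment it crosses no multiple of $\pi$, and the second corner changes it by less than $2\pi$. This is a contradiction.

Now fix a zero or pole $z$ of $Q$, and consider the line through $z$ with direction $e^{i\alpha}$. On this line, ${\rm Im}(e^{2i\alpha}Q)$ is a rational function of degree $O(N)$. Its leading term at infinity shows that it vanishes identically for only finitely many $\alpha\in[0,\pi)$. Every other line is cut by $O(N)$ points into segments of the kind just considered, and hence meets $\gamma_0$ at $O(N)$ points. Integrating this count over $\alpha$ shows that $\arg(\zeta-z)$ has variation $O(N)$ along $\gamma_0$.

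The tangent direction of $\gamma_0$ is $-\frac12\arg Q$. Summing over the zeros and poles gives total curvature $O(N^2)$ for each arc, and the lemma follows. \done

Inscribe a fine polygon in $\gamma$, retaining its corners, and delete a short final piece. This gives a simple polygonal slit $\gamma'$ in $\HH$ that starts on the negative axis and has total turning $O(N^3)$. Put $\kappa=\kappa_G$. Let $\hat G$ be the symmetric conformal map from the complement of a real segment $\Sigma'$ onto the complement of $\gamma'\cup\overline{\gamma'}$, normalized by $\hat G(0)=0$ and $\hat G(X)\sim\kappa X$.

Let the mesh and the deleted piece shrink, and then let $\delta\to0$. By Carath\'eodory's kernel theorem, $\hat G\to G$ and $\Sigma'\to\Sigma$. Using (\ref{close}), we can therefore arrange that
\begin{equation}\label{hat}
\sup_\R|u_{\hat G}-u_{G_\phi}|\le\eps/2,\qquad \Sigma'\subset[-e^{R+1},-e^{-R-1}],\qquad|\log\kappa|\le R+1 .
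\end{equation}

Let $G_\sigma$ be the maps with the same normalization for the initial pieces of $\gamma'$. Parametrize them by $\sigma=\log(G_\sigma'(0)/\kappa)\in[0,\sigma_1]$. Formula (\ref{rep}), applied on $\Sigma'$, gives $\sigma_1\le2R+2$. Let $-e^{\theta(\sigma)}$ be the preimage of the tip.

The function $\theta$ is continuous, and the chordal Loewner equation \cite{lawler}, translated to fix $0$ and reparametrized by $\sigma$, states that $X(\sigma)=G_\sigma^{-1}(\zeta)$ satisfies
\begin{equation}\label{loew}
\frac{d\log X}{d\sigma}=-\frac{e^\theta}{X+e^\theta}.
\end{equation}
The Schwarz--Christoffel formula gives
\[
G_\sigma'(X)=\kappa\,(X+e^\theta)\prod_j(X+e^{\vartheta_j})^{\beta_j},\qquad\sum_j|\beta_j|=O(N^3).
\]
Here the base of the slit contributes two exponents with sum $-1$. Each later corner contributes a pair $\pm\beta$, where $\pi\beta$ is its turning angle, and both prevertices of the pair start at $\theta$. Evaluation at $X=0$ yields
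\begin{equation}\label{sc}
\theta=\sigma-\sum_j\beta_j\vartheta_j .
\end{equation}
By (\ref{loew}), $d\vartheta_j/d\sigma=1/(e^{\vartheta_j-\theta}-1)$. So each $\vartheta_j$ is monotone, and the two base prevertices move apart. By (\ref{hat}), $\theta$ and all $\vartheta_j$ remain in $[-R-1,R+1]$. Thus (\ref{sc}) bounds the total variation of $\theta$ by $O(RN^3)=O(R^7)$.

Write $x=\ell(r)$, so that $r=-\log X$, and let $\hat\phi$ be $\hat G^{-1}$ in this coordinate. Following $\theta-\log X(\sigma)$ in (\ref{loew}), we see that $\hat\phi$ is translation by $\theta(0)+\log\kappa$, followed by the flow
\begin{equation}\label{flow}
dr=d\theta+\ell(r)\,d\sigma,\qquad0\le\sigma\le\sigma_1,
\end{equation}
followed by translation by $-\theta(\sigma_1)$. The sum of $\sigma_1$, the lengths of the two translations, and the variation of $\theta$ is at most $L:=CR^7$. By (\ref{hat}), $\hat\phi^{-1}$ is within $\eps/2$ of $\phi^{-1}$ in the coordinate $r$.

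\subsection{Discretization by quadratic layers}
For $|\eta|\le1/2$, the quadratic $e^\eta x+(1-e^\eta)x^2$ is a homeomorphism of $[0,1]$. In the coordinate $r$ it reads
\[
S_\eta(r)=r+\eta+\log\frac{1+(e^{-\eta}-1)\ell(r)}{1+(1-e^\eta)\ell(r)}
=r+\eta+\eta^2\ell(r)+\eta^3\ell(r)^2+O(\eta^4),
\]
uniformly in $r$. The first expression shows that $S_\eta'\ge1$, and the second gives
\begin{equation}\label{block}
S_\eta\circ S_{-\eta}\circ S_{-\eta}\circ S_\eta(r)=r+4\eta^2\ell(r)+O(\eta^4).
\end{equation}
Translations and flow maps of (\ref{flow}) also have derivative at least $1$. The inverses of all these maps are therefore $1$-Lipschitz. Consequently, replacing one factor of a composition by another at uniform distance $\delta$ changes the inverse of the composition by at most $\delta$.

For $0<h<1/2$, split $[0,\sigma_1]$ into $O(L/h^2)$ intervals of length at most $h^2$ on which $\theta$ oscillates by at most $h$. On one such interval, of length $\tau$, let $\bar\theta$ be the mean of $\theta$ and put $\tilde r=r-\theta+\bar\theta$. Then $d\tilde r/d\sigma=\ell(\tilde r+\theta-\bar\theta)$. The term linear in $\theta-\bar\theta$ integrates to zero, so $\tilde r$ changes by $\tau\ell(\tilde r)+O(\tau h^2)$. Replace this map by (\ref{block}) with $4\eta^2=\tau$. The error is $O(\tau h^2)$.

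The remaining factors of $\hat\phi$ are translations of total length at most $L$. Replace a translation by $t\ne0$ with $j=\lceil|t|/h^2\rceil$ copies of $S_{t/j}$. The error is $O(|t|h^2)$.

Altogether we use $O(L/h^2)$ layers and change the inverse by $O(Lh^2)$. Taking $h^2=c\eps/L$ makes this change at most $\eps/2$, with $O(L^2/\eps)=O(R^{14}/\eps)$ layers. Theorem \ref{mono} is proved. \done

\section{Multi-Well Potentials}
From now on, constants may depend on $f$ and $I$.

\begin{thm}\label{upper}
Let $f$ be nonconstant and real-analytic in a neighborhood of $I$. If $f$ satisfies {\rm(U)} and {\rm(F)}, in particular if $E_k(f)\to0$, then
\[
E_k(f)\le C\,\frac{(\log k)^{14}}{k}\qquad(k\ge2).
\]
\end{thm}
We construct a rational model with the extreme values of $f$, and then a monotone change of variable that carries $f$ close to the model.

\subsection{A rational model}
Call the following maps {\em elementary}:
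\begin{itemize}
\item $\lambda X$ with $\lambda>0$, $X+1$, and $1/X$, from $(0,\infty)$ to itself;
\item $X/(1+X)$, from $(0,\infty)$ to $(0,1)$;
\item $u(1-u)$, from $(0,1)$ to $(0,\infty)$.
\end{itemize}
Each is $1$-Lipschitz for the hyperbolic distances, and each is a polynomial of degree at most two or a M\"obius bijection. A {\em word} is a composition of elementary maps from $(0,\infty)$ to $(0,1)$, followed by an affine map of $(0,1)$ onto one of the $J_i$.

\begin{lem}\label{model}
Assume {\rm(F)}. For small $\tau>0$ there are centers $0<X_1<\dots<X_m$ with $X_{i+1}/X_i\asymp\tau^{-2}$, and a word $F$ of length bounded independently of $\tau$, such that $|F-M|\le C\tau$ on $(0,\infty)$, where
\[
M(X)=v_0+\sum_{i=1}^m(v_i-v_{i-1})\frac{X}{X+X_i}.
\]
\end{lem}
\pf For $m=1$ take $F=M$. Substituting $\lambda X$ rescales all centers, and substituting $1/X$ reverses the sequence of values. So let $j$ be as in the definition of foldability, and take by induction a model and a word for $(v_j,\dots,v_m)$ whose first center is $1/\tau$.

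Substitute $X+2+1/X$, which equals $1/(u(1-u))$ for $u=X/(1+X)$. For every center $Z\ge1/\tau$, uniformly in $X$,
\[
\frac{X+2+1/X}{X+2+1/X+Z}=\frac{X}{X+Z}+1-\frac{X}{X+1/Z}+O(\tau).
\]
Indeed, omitting the $2$ costs $O(1/Z)$, and
\[
0\le\frac{\alpha}{1+\alpha}+\frac{\beta}{1+\beta}-\frac{\alpha+\beta}{1+\alpha+\beta}\le2\alpha\beta
\]
for $\alpha=X/Z$ and $\beta=1/(XZ)$. We obtain a model and a word for the doubled sequence $(v_m,\dots,v_j,\dots,v_m)$.

It remains to cut this sequence at the value $v_0$, in the step from $v_{2j}$ to $v_{2j-1}$ in its left half. Let $Z_*$ be the center of that step. If $v_0=v_{2j}$, rescale so that $Z_*=1/\tau$. Otherwise rescale so that $1/(1+Z_*)=(v_0-v_{2j})/(v_{2j-1}-v_{2j})$. Substitute $X+1$ and use
\[
\frac{X+1}{X+1+Z}=\frac1{1+Z}+\frac Z{1+Z}\cdot\frac{X}{X+1+Z}.
\]
Earlier centers are $O(\tau)$, so their terms become constant up to $O(\tau)$. The chosen step now runs from $v_0$ to $v_{2j-1}$, up to $O(\tau)$. Later steps keep their form up to $O(\tau)$. The new centers $1+Z$ have the required ratios. \done

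\subsection{The change of variable}
\begin{lem}\label{glue}
Assume {\rm(U)} and {\rm(F)}. For small $\eps>0$, put $\Lambda=\log(1/\eps)$. There are a model $M$ as in Lemma \ref{model}, with $\tau\le\eps$, and an increasing bijection $\phi:(a,b)\to(0,\infty)$ with the following properties. The inverse $\phi^{-1}$ is univalent on $\C_{(0,\infty)}$, the interval $\phi([a+\eps,b-\eps])$ has $d_{(0,\infty)}$-length $O(\Lambda)$, and $|M\circ\phi-f|\le C\eps$.
\end{lem}
\pf The function $\hat g_i(s)=g_i(v_{i-1}+(v_i-v_{i-1})\ell(s))$ is univalent on $|{\rm Im}\,s|<\pi$. Put
\[
D_i=\hat g_i\big(\{|{\rm Im}\,s|<(1-\eps)\pi\}\big),\qquad p_i=\hat g_i(0).
\]
The $D_i$ are disjoint. For $0<i<m$, let $B_i(w)$ be the component of $\{|f-v_i|<w\}\subset\C$ containing $c_i$. For small $w$ it is a symmetric Jordan domain of diameter $O(w^{1/d})$, where $d$ bounds the local degrees of $f$. We join the $D_i$ by setting
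\[
\Omega=\bigcup_{i=1}^mD_i\cup\bigcup_{i=1}^{m-1}B_i(w_i),\qquad0<w_i\le\eps^{3d}.
\]

{\em The shape of $\Omega$.} If $|{\rm Re}\,s|$ exceeds a suitable constant, then $\hat g_j(s)$ is close to $c_{j-1}$ or $c_j$, and $g_j$ is there a local branch of $f^{-1}$. On the rest of the narrowed strip, Koebe's distortion and one-quarter theorems place $\hat g_j(s)$ at distance at least $c\eps^2$ from every value omitted by $g_j$. These values include all the $c_i$.

Hence $B_i(2w_i)$ meets $D_j$ only for $j=i,i+1$, and only in the image of the local branch. Moreover, $g_j^{-1}(D_j)$ is a union of two discs with common chord $J_j$. Its intersection with $\{|y-v_i|<w_i\}$ is connected, and so $B_i(w_i)\cap D_j$ is connected. By van Kampen's theorem, $\Omega$ is simply connected. It is symmetric, and its real part $(a,b)$ is a hyperbolic geodesic.

The set $B_i(2w_i)\setminus B_i(w_i)$ contains a point at which $f$ is real and lies on the side of $v_i$ opposite to $J_i$ and $J_{i+1}$. This point is not in $\Omega$. Integrating the lower bound for the hyperbolic density gives
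\begin{equation}\label{far}
d_\Omega(z,B_i(w_i))\ge\log\big(|z-c_i|/w_i^{1/d}\big)-C .
\end{equation}

{\em The choice of the $w_i$.} By the kernel theorem, $\Delta_i=d_\Omega(p_i,p_{i+1})$ is continuous in $(w_1,\dots,w_{m-1})$. Uniformly in the other parameters,
\[
d^{-1}\log(1/w_i)-C\le\Delta_i\le C\log(1/w_i).
\]
The lower bound is (\ref{far}). For the upper bound, travel along $\R$ inside $D_i$ until $|f-v_i|=w_i/2$, cross $B_i(w_i)$ at bounded cost, and continue inside $D_{i+1}$.

Take $\tau=\eps^{C_2}$ with a large constant $C_2$. Then $\Delta_i<\log(X_{i+1}/X_i)$ when $w_i=\eps^{3d}$, and the reverse inequality holds when $w_i$ is small enough. The Poincar\'e--Miranda theorem gives parameters with $\Delta_i=\log(X_{i+1}/X_i)$ for all $i$.

Let $\phi$ be the symmetric conformal map of $\Omega$ onto $\C_{(0,\infty)}$ that increases on $(a,b)$ and sends $p_1$ to $X_1$. Then $\phi(p_i)=X_i$ for all $i$. The length estimate follows because $\Delta_i=O(\Lambda)$ and $f$ has finite order at $a$ and $b$.

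{\em The error.} If $|s|\le\Lambda$, then $\hat g_i(s)$ is at distance at least $c\eps$ from every $c_j$, since $f$ is Lipschitz. A path in $\Omega$ can leave $D_i$ only through some $B_j(w_j)$. By (\ref{far}), $D_i$ contains the $d_\Omega$-ball of radius $2\Lambda-C$ about $\hat g_i(s)$. The two densities there have ratio $1+O(\eps)$, and the $d_{D_i}$-length element along $\hat g_i(\R)$ is $ds/(1-\eps)$. Therefore
\[
\log\phi(\hat g_i(s))=\log X_i+s+O(\eps|s|)\qquad(|s|\le\Lambda).
\]
Since $|s|\ell'(s)$ is bounded, $M\circ\phi=f+O(\eps)$ at these points. On each remaining interval of $(a,b)$, monotonicity of $\phi$ shows that both functions equal the adjacent extreme value up to $O(\eps)$. \done

\noindent{\em Proof of Theorem \ref{upper}}. Apply Theorem \ref{mono} to $\phi$ on $K=[a+\eps,b-\eps]$, with $R=O(\Lambda)$. The resulting polynomial $V_0$ satisfies $V_0(x)=\phi(x')$ with $|x-x'|\le C\eps$. By Lemmas \ref{model} and \ref{glue},
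\[
F(V_0(x))=f(x')+O(\eps)=f(x)+O(\eps)\qquad(x\in K).
\]
Every elementary factor of $F$ now acts on a compact interval of hyperbolic length $O(\Lambda)$. Replace each M\"obius factor by the polynomial that Theorem \ref{mono} provides on that interval. Its range is unchanged. Since a M\"obius map is an isometry, the hyperbolic error in its output is at most $\eps$.

There are boundedly many factors, and all are $1$-Lipschitz. The final Euclidean error is thus $O(\eps)$. Precomposition with the increasing affine map of $I$ onto $K$ adds $O(\eps)$. The total depth is $O(\Lambda^{14}/\eps)$, which gives the stated rate. \done

\section{Lower Bounds and Classification}
Call a holomorphic function {\em $p$-valent} if it takes each value at most $p$ times. We use the following theorem of Montel \cite{montel}: a family of $p$-valent functions on a disc that is uniformly bounded on a fixed segment is locally uniformly bounded.

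\begin{lem}\label{fat}
Suppose that a polynomial $Y$ maps a domain $\Theta$ conformally onto an open quadrant. If $Y$ is $p$-valent on a disc $B$ of radius $r$ centered at a point of $\Theta$, then ${\rm area}(\Theta\cap B)\ge c_pr^2$.
\end{lem}
\pf Normalize so that $B$ is the unit disc, $Y(0)=0$ and $\max_{|z|\le1/2}|Y|=1$. The $p$-valent holomorphic functions with this normalization form a compact family without constants. Hence $|Y'|\le C$ on $|z|\le1/2$, and $|Y|\ge c$ on some circle $|z|=r'<1/2$, with $c,C$ depending only on $p$.

The quadrant contains a quarter disc with vertex $Y(0)$ and radius $c$. Its preimage in $\Theta$ is connected, has $0$ in its closure, and misses the circle. It therefore lies inside the circle and has area at least $\pi c^2/(4C^2)$. \done

\begin{lem}\label{entire}
If canonical polynomials $V_n$ converge locally uniformly on $\C$ to a nonconstant polynomial $f$, then $f$ is canonical.
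\end{lem}
\pf We use induction on $\deg f$, the affine case being trivial. Let $B$ be an open disc containing all critical points of $f$. Splitting at the first layer that creates a critical point in $B$, write $V_n=W_n(U_n^2)$ with $U_n,W_n$ canonical. Here $U_n$ has a zero and no critical point in $B$, and we can arrange that $\max_{\bar B}|U_n|=1$.

Critical points of $U_n$ are critical points of $V_n$. So on every fixed disc, for large $n$, $U_n$ has no critical point and is $(\deg f)$-valent. A subsequence converges to a nonconstant entire function $U$ of finite valence without critical points. Thus $U$ is affine.

It follows that $W_n$ is locally bounded on $\C$ and converges to a polynomial $f_1$ with $f=f_1(U^2)$. Apply the induction hypothesis to $f_1$. \done

\begin{thm}\label{lower}
Let $f$ be a real polynomial of degree $m\ge2$ that takes some value at $m$ distinct interior points of $I$. If $f$ is not canonical, then
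\[
E_k(f)\ge\frac{c}{k\log^3k}\qquad(k\ge2).
\]
\end{thm}
\pf Subtract a constant so that the value is $0$. By Rolle's theorem, $f$ has $m$ intervals of monotonicity in $I$, with one zero in each, and all its critical points lie in $I$. Let $g_1,\dots,g_m$ be the corresponding inverse branches, and fix $J=(-\delta,\delta)$ with closure in every $J_i$.

Suppose that $V=q_k\circ\dots\circ q_1$ satisfies $|V-f|\le\eps$ on $I$, with $\eps$ small. Lemma \ref{lap} gives univalent inverse branches $h_1,\dots,h_m$ of $V$ on $\C_J$ with disjoint images. We bound the area of the uncovered set
\[
Z=\C\setminus\bigcup_ih_i(\C_J)
\]
from both sides.

{\em The upper bound for the area.} We have $|h_i-g_i|\le C\eps$ on $J$, and $h_i-g_i$ is uniformly bounded on a fixed disc about $0$ by normality. Truncate its Taylor series at degree $O(\log(1/\eps))$ and apply Bernstein's inequality. This shows that its derivatives of order at most three at $0$ are $O(\eps\log^3(1/\eps))$. Put
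\[
\psi(x)=2\delta\sum_{i=1}^m\frac{h_i'(0)}{x-h_i(0)},\qquad y(z)=\frac{2\delta z}{1+z^2}.
\]
The function $y$ maps the unit disc conformally onto $\C_J$. Since the images of the $h_i$ are disjoint,
\[
\psi(h_i(y(z)))=\frac1z+\sum_{n\ge0}b_{in}z^n\qquad(0<|z|<1).
\]
The coefficient $b_{i1}$ is a smooth function of the $3$-jets of the $h_j$ at $0$. If the $h_j$ are replaced by the $g_j$, then $\psi$ becomes $2\delta/f$ by partial fractions, and the expansion becomes $1/z+z$. Hence $b_{i1}=1+O(\eps\log^3(1/\eps))$.

As in the classical area theorem \cite{duren}, apply Green's formula outside the curves $h_i(y(\{|z|=r\}))$ and let $r\to1$. This gives
\[
\iint_Z|\psi'|^2=\pi\sum_i\Big(1-\sum_{n\ge1}n|b_{in}|^2\Big)\le C\eps\log^3(1/\eps).
\]
Fix $\rho>\max_I|x|$, and let $\mathcal A_\rho=\{\rho<|x|<2\rho\}$. There $\psi'$ is close to $(2\delta/f)'$, which is bounded away from zero. For small $\eps$ we obtain
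\begin{equation}\label{areaup}
{\rm area}(Z\cap\mathcal A_\rho)\le C_\rho\,\eps\log^3(1/\eps).
\end{equation}

{\em The lower bound for the area.} A {\em tile of level $j$} is a component of $Y_j^{-1}(\C\setminus\R)$. It is unbounded, and $Y_j$ maps it conformally onto a half-plane. For $j\ge1$ it lies in a tile of level $j-1$, and $Y_{j-1}$ maps it conformally onto a quadrant.

Call a tile {\em kept} if it contains one of the $2m$ tiles $h_i(\pm\HH)$. All other tiles lie in $Z$. Let $r_j$ be the distance from $0$ to the union of the tiles of level $j$ that are not kept. Then $\infty=r_0\ge r_1\ge\dots\ge r_k$. On $|x|<r_j$, the polynomial $Y_j$ takes each nonreal value at most $2m$ times, so it is $2m$-valent there by the open mapping theorem.

Suppose that $r_k\le\rho$. Put $\hat r_j=\max\{\rho,\min\{r_j,2\rho\}\}$ and $t_j=\hat r_{j-1}-\hat r_j$, so that $\sum_jt_j=\rho$. If $t_j>0$, then some tile of level $j$ that is not kept contains a point $x$ with $|x|=\hat r_j+t_j/2$, because tiles are connected and unbounded. The disc of radius $t_j/2$ about $x$ lies in the shell between the radii $\hat r_j$ and $\hat r_{j-1}$, where $Y_{j-1}$ is $2m$-valent. By Lemma \ref{fat}, this shell meets $Z$ in area at least $ct_j^2$. The shells are disjoint, so the Cauchy--Schwarz inequality gives
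\begin{equation}\label{arealow}
r_k\le\rho\quad\Longrightarrow\quad{\rm area}(Z\cap\mathcal A_\rho)\ge c\sum_jt_j^2\ge c\rho^2/k .
\end{equation}

{\em Comparison.} If the theorem fails, there is a sequence of approximants with $k\eps\log^3(1/\eps)\to0$ and $\eps\to0$. By (\ref{areaup}) and (\ref{arealow}), $r_k\to\infty$ along this sequence. The approximants are then eventually $2m$-valent on every disc. By Montel's theorem and the identity theorem, they converge to $f$ locally uniformly on $\C$. Lemma \ref{entire} makes $f$ canonical, contrary to the hypothesis. \done

Combining the two bounds gives the classification.

\begin{thm}\label{class}
Let $f$ be a real polynomial of degree $m\ge2$ that takes some value at $m$ distinct interior points of $I$. Exactly one of the following holds.
\begin{itemize}
\item[{\rm(a)}] $f$ is canonical, and $E_k(f)=0$ for large $k$.
\item[{\rm(b)}] The extreme values of $f$ are not foldable, and $\inf_kE_k(f)>0$.
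\item[{\rm(c)}] The extreme values are foldable, $f$ is not canonical, and
\[
\frac{c}{k\log^3k}\le E_k(f)\le C\,\frac{(\log k)^{14}}k\qquad(k\ge2).
\]
\end{itemize}
\end{thm}
\pf All critical values of $f$ are real. So its $m$ real inverse branches extend to the sets $\C_{J_i}$, and they are univalent because $f\circ g_i={\rm id}$. Two branches with intersecting images would agree on a half-plane, and hence at the value taken $m$ times. This is impossible, so (U) holds. Now apply Lemma \ref{nec} and Theorems \ref{upper} and \ref{lower}. \done

\section{Applications}
\subsection{Chebyshev potentials}
Let $T_m$, $m\ge2$, be the Chebyshev polynomial on $[-1,1]$. It has $m$ interior zeros. Its extreme values alternate between $1$ and $-1$, so they are foldable, with $j=1$ at each step. If $m$ is a power of two, $T_m$ is an iterate of $2x^2-1$. For every other $m$, its degree prevents it from being canonical, and Theorem \ref{class} gives
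\[
E_k(T_m)=k^{-1+o(1)} .
\]
Even the cubic $4x^3-3x$ therefore takes $\eps^{-1+o(1)}$ quadratic layers.

\subsection{The triple-well potential}
The sextic Landau energy for a first-order transition, used for shape-memory alloys in \cite{falk}, can be scaled in its three-well regime to
\[
f(x)=x^2(x^2-1)^2-\lambda x^2,\qquad-\tfrac13<\lambda<1 .
\]
On $I=[-2,2]$ its extreme values are $(v_e,v_w,v_b,0,v_b,v_w,v_e)$. Here $v_w$ is the value at the outer wells, $v_b>0$ is the barrier height, and $v_e=f(2)>v_b$. We have $v_w\le0$ exactly when $\lambda\ge0$.

If $\lambda<0$, the sequence $(0,v_b,v_w,v_e)$ of the restriction to $[0,2]$ is not foldable. By Lemma \ref{nec}, the error stays bounded away from zero at all depths.

If $0\le\lambda<1$, we can fold at the central well, then at the barrier, and then at the outer well. Every value in $(0,v_b)$ is taken six times, and $6$ is not a power of two. So case (c) of Theorem \ref{class} applies, and the least depth for accuracy $\eps$ is $\eps^{-1+o(1)}$.

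For these $\lambda$, the same conclusion holds for the profile $t(t-1)^2-\lambda t$ on $[0,4]$. Substituting $t=\|{\bf x}\|^2$ gives, in every dimension, a canonical energy of depth $O(\eps^{-1}\log^{14}(1/\eps))$ that is within $\eps$ of $f(\|{\bf x}\|)$ on the ball $\|{\bf x}\|\le2$. The minimum values on this ball then differ by at most $\eps$ under every linear load.

\section{Conclusions}
For real-analytic potentials on a compact interval, canonical polynomials either fail to converge or converge at rate $k^{-1}$ up to logarithms. This exponent cannot be improved, and it is attained by standard polynomial energies. For those energies, the exponential degree of the nested form gives only first-order accuracy in the number of layers.

We have not determined the correct power of the logarithm. The upper bound is not proved for general continuous potentials, and the lower bound covers only the polynomials of Theorem \ref{lower}. It remains to describe the analytic potentials that admit a faster rate.

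\begin{thebibliography}{99}
\bibitem{ahlfors} L. V. Ahlfors, {\em Lectures on Quasiconformal Mappings}, Van Nostrand, 1966, Chapter V.
\bibitem{arkin} E. M. Arkin et al., When can you fold a map? {\em Comput. Geom.} 29 (2004), 23--46.
\bibitem{dmvs} W. de Melo and S. van Strien, {\em One-Dimensional Dynamics}, Springer, 1993.
\bibitem{duren} P. L. Duren, {\em Univalent Functions}, Springer, 1983.
\bibitem{falk} F. Falk, Model free energy, mechanics, and thermodynamics of shape memory alloys, {\em Acta Metall.} 28 (1980), 1773--1780.
\bibitem{gao00} D. Y. Gao, {\em Duality Principles in Nonconvex Systems}, Kluwer, 2000.
\bibitem{gao06} D. Y. Gao, Complete solutions and extremality criteria to polynomial optimization problems, {\em J. Global Optim.} 35 (2006), 131--143.
\bibitem{tkgao} T. K. Gao, Complete solutions to a class of 8th order polynomial optimization problems, arXiv:1205.6886.
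\bibitem{henrici} P. Henrici, {\em Applied and Computational Complex Analysis}, Vol. 3, Wiley, 1986.
\bibitem{kl} P. Kidger and T. Lyons, Universal approximation with deep narrow networks, arXiv:1905.08539.
\bibitem{lawler} G. F. Lawler, {\em Conformally Invariant Processes in the Plane}, Amer. Math. Soc., 2005, Chapter 4.
\bibitem{loewner} C. Loewner, On semigroups in analysis and geometry, {\em Bull. Amer. Math. Soc.} 70 (1964), 1--15.
\bibitem{montel} P. Montel, {\em Le\c cons sur les familles normales de fonctions analytiques et leurs applications}, Gauthier-Villars, 1927.
\bibitem{ss} A. C. Schaeffer and D. C. Spencer, {\em Coefficient Regions for Schlicht Functions}, Amer. Math. Soc., 1950.
\bibitem{strebel} K. Strebel, {\em Quadratic Differentials}, Springer, 1984.
\bibitem{tsai} J. Tsai, The Loewner driving function of trajectory arcs of quadratic differentials, {\em J. Math. Anal. Appl.} 360 (2009), 561--576.
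\bibitem{yeon} K. Yeon, Deep univariate polynomial and conformal approximation, arXiv:2503.00698.
\end{thebibliography}

\end{document}
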